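# A LAMAN THEOREM FOR PROJECTIVE SPACES OF EVERY DIMENSION AND FOR GEOMETRIES WITH CONFLUENT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a Lie group of dimension $d$ act analytically, with discrete kernel, on a connected manifold of dimension $p$, and consider invariant equations imposed on subsets of a generic point set. Counting degrees of freedom predicts that the rank of the equations is given by Imai's lower-truncated transversal polymatroid $P(p,d)$. We study when this prediction holds for all systems of subsets, in the case $d=kp$ with $k$ an integer.

It is necessary that the group have an open orbit on $k$-tuples of points. We prove that an open orbit on $(k-1)$-jets of parametrized curves is sufficient. We also prove that the necessary condition is itself sufficient if $k\le3$, or if the action is a primitive action of a connected complex linear algebraic group. In particular, generic projective rigidity of hypergraphs has a Laman-type characterization in every dimension and can be decided by network flows. This proves the conjecture of Fink, Nabijou and Silversmith on the non-vanishing of projective configuration counts.

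## Introduction

Many systems of equations are invariant under a group, whose dimension is the number of their internal degrees of freedom. Suppose that each unknown is a point with $p$ coordinates and that the group has dimension $d$. One then expects at most $pn-d$ independent equations on $n$ points. Sugihara [17] used this count, applied to all subsystems, as a test of structural inconsistency. Imai [9] organized the count into the polymatroid $P(p,d)$ and gave network-flow algorithms for it.

These algorithms give the true rank of the equations only if the count detects every dependence. We call such a geometry *exact*. The Euclidean plane is exact by the theorem of Pollaczek-Geiringer and Laman [11], and Euclidean 3-space is not. It is therefore basic to the theory to know which geometries are exact.

The closest earlier results fall into two groups.

- For $d=p+1$, Vermant [19] extended Laman's theorem to homogeneous spaces whose stabilizer is connected and has finite index in its normalizer.
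- For $p=1$, Whiteley [20] treated affine functions. This covers line drawings of polyhedra and, coordinate by coordinate, affine geometry. The projective line was settled by Jordán and Kaszanitzky [10] and by Brakensiek, Eur, Larson and Li [2]. The GM-MDS theorem of Lovett [12] and Yildiz and Hassibi [21], and its generalization by Brakensiek, Dhar and Gopi [1], treat scalar functions in the language of codes. A version for polynomial ideal codes is stated in [15].

For projective spaces of dimension at least two, sufficiency of the count was conjectured by Fink, Nabijou and Silversmith [5, Conjecture 1.8].

In this paper $p$ is arbitrary and $d=kp$. A *frame* is a $k$-tuple of points at which no nonzero infinitesimal transformation vanishes. A *confluent frame* is a germ of a curve along which none vanishes to order $k$. Our results are as follows.

1. An exact geometry has a frame. A geometry is exact if it has a confluent frame, or if it has a frame and $k\le3$ (Theorem 2.3). Thus one nonzero $d\times d$ determinant validates the count for systems of all sizes.
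2. A primitive action of a connected complex linear algebraic group with $d=kp$ is exact iff it has a frame (Theorem 3.3). Among the exact geometries are all Grassmannians $\mathrm{Gr}(r,n)$ for which $r(n-r)$ divides $n^2-1$.
3. Projective space of every dimension is exact, and the conjecture of [5] holds (Theorems 4.1 and 4.2). We also obtain a combinatorial sufficient condition for a generic configuration to be uniquely determined by its pieces.

The induction in Theorem 2.1 is adapted from [12], [21] and [1]. Those proofs either split a problem along a tight set, or move a point into a distinguished point that carries multiplicities. We apply this scheme to the motions of a system, where the dimension $p$ plays no role.

## 1. Preliminaries

### 1.1. Lower-truncated transversal polymatroids

Let $B=(U,W;A)$ be a finite bipartite graph with no isolated vertex. For $X\subseteq U$, let $\Gamma(X)\subseteq W$ be its set of neighbours. Fix positive integers $p$ and $d$. We call $B$ *admissible* if $|\Gamma(u)|\ge d/p$ for every $u\in U$. For admissible $B$, put

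$$\rho_{p,d}(X)=\min\sum_i\bigl(p|\Gamma(X_i)|-d\bigr)\qquad(X\subseteq U),\tag{1.1}$$

where the minimum is over partitions of $X$ into nonempty parts. This is the rank function of the polymatroid $P(p,d)$; see [4], [9]. The sets $I\subseteq U$ satisfying

$$|X|\le p|\Gamma(X)|-d\qquad(\emptyset\ne X\subseteq I)\tag{1.2}$$

are the independent sets of a matroid $M(p,d)$.

Clearly $\rho_{p,kp}=p\rho_{1,k}$. If every $u\in U$ has degree $k+1$, then $\rho_{1,k}$ is the rank function of $M(1,k)$. By [9, Theorem 3.1], $\rho_{1,k}(U)$ can be computed in $O(\Delta|A||U|)$ time, where $\Delta=\max_u|\Gamma(u)|$.

### 1.2. Invariants and motions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *linear system of type $(p,d)$* is a $d$-dimensional space $V$ of analytic sections of a rank-$p$ vector bundle $E$ on a connected $\mathbb F$-analytic manifold $M$.

Our main example is a *geometry*, by which we mean an analytic action, with discrete kernel, of a $d$-dimensional Lie group $G$ on a connected $p$-dimensional manifold $M$. Here $E$ is the tangent bundle, and $V$ is the Lie algebra of $G$, regarded as a space of vector fields.

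A *configuration* is a point $x\in M^W$. A statement holds for *generic* $x$ if it holds outside a proper analytic subset. We shall often use the fact that an analytic matrix attains its maximum rank at generic points.

For $S\subseteq W$, define

$$V[S]=\{v\in V\mid v(x_w)=0\ \ (w\in S)\},$$

$$L[S]=\Bigl\{(\omega_w)\in\bigoplus_{w\in S}E^*_{x_w}\ \Bigm|\ \sum_{w\in S}\omega_w(v(x_w))=0\ \ (v\in V)\Bigr\}.$$

We regard every $L[S]$ as a subspace of $\bigoplus_{w\in W}E^*_{x_w}$, and put

$$r_x(X)=\dim\sum_{u\in X}L[\Gamma(u)]\qquad(X\subseteq U).\tag{1.3}$$

In a geometry, the orbits of $G$ foliate $M^S$ near a generic point, and $L[S]$ is the space of differentials of the local invariants of the points in $S$. Hence, for generic $x$, the number $r_x(X)$ is the Jacobian rank of all invariants of the sets $\Gamma(u)$, $u\in X$.

A *motion* of $X$ is a family $(v_u)\in V^X$ such that $v_u(x_w)=v_{u'}(x_w)$ whenever $w\in\Gamma(u)\cap\Gamma(u')$. Let $K_x(X)$ be the space of motions.

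**Lemma 1.1.** For every $x$ and $X$,

$$r_x(X)=p|\Gamma(X)|-\dim K_x(X)+\sum_{u\in X}\dim V[\Gamma(u)].\tag{1.4}$$

**Proof:** Map a motion to the vector $z\in\bigoplus_{w\in\Gamma(X)}E_{x_w}$ of its common values. The kernel of this map is $\bigoplus_{u\in X}V[\Gamma(u)]$. Its image consists of the vectors whose restriction to each $\Gamma(u)$ is induced by a section in $V$. This image is the annihilator of $\sum_{u\in X}L[\Gamma(u)]$. □

Each dimension on the right of (1.4) is the nullity of an analytic matrix. Thus $r_x$ is the same function for all generic $x$, and we denote it by $r_V$.

## 2. Exactness of the Count

### 2.1. Definitions

A linear system $V$ of type $(p,d)$ is *exact* if $r_V=\rho_{p,d}$ for every admissible bipartite graph. From now on, except in Proposition 2.1, we assume that $d=kp$ for a positive integer $k$.

A *frame* is a $k$-tuple of points of $M$ such that only the zero section of $V$ vanishes at all of them. If a frame exists, then a generic $k$-tuple is a frame.

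Let $c(t)$ be a germ at $t=0$ of an analytic curve in $M$. Using a local trivialization of $E$, put

$$V_j=\{v\in V\mid v(c(t))=O(t^j)\}\qquad(j\ge0).$$

Then $V=V_0\supseteq V_1\supseteq\cdots$. We call $c$ a *confluent frame* if $V_k=0$. In a geometry, a frame is a $k$-tuple with an open orbit, and a confluent frame is a curve whose $(k-1)$-jet has an open orbit.

Our induction moves points one at a time into $c(0)$, and the following notion records its intermediate stages. A *pattern* is a nonempty finite set $U$ together with a finite set $S_u$ and an integer $\mu_u\ge0$ for each $u\in U$. For $\emptyset\ne X\subseteq U$, write

$$S(X)=\bigcup_{u\in X}S_u,\qquad \mu(X)=\max_{u\in X}\mu_u,\qquad e_u=|S_u|+\mu_u-k,$$

$$\sigma(X)=|S(X)|+\mu(X)-k-\sum_{u\in X}e_u.\tag{2.1}$$

Note that $\sigma$ vanishes on singletons. The pattern is *tight* if $\sigma(X)\ge0$ for all nonempty $X$ and $\sigma(U)=0$. Its *size* is $|U|+|S(U)|$.

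A *motion* of the pattern at $x\in M^{S(U)}$ is a family $(v_u)\in V^U$ such that, for all $u,u'\in U$,

$$v_u(x_w)=v_{u'}(x_w)\qquad(w\in S_u\cap S_{u'}),\tag{2.2}$$

$$v_u-v_{u'}\in V_{\min(\mu_u,\mu_{u'})}.\tag{2.3}$$

The pattern is *rigid at $x$* if every motion is constant, that is, has all $v_u$ equal. It is *rigid* if it is rigid at some $x$, and it is then rigid at generic $x$. When all $\mu_u$ are zero, condition (2.3) is vacuous and no curve is needed.

### 2.2. Theorems

We prepare two lemmas, one for each kind of inductive step.

**Lemma 2.1.** Let $t_n\to0$ with $t_n\ne0$. Suppose that $v^n\in V_j$, $v^n(c(t_n))=0$ and $v^n\to v$. Then $v\in V_{j+1}$.

**Proof:** The map $(v,t)\mapsto t^{-j}v(c(t))$, for $v\in V_j$, extends continuously to $t=0$. It vanishes at each $(v^n,t_n)$, and hence at $(v,0)$. □

**Lemma 2.2.** Suppose that a tight pattern has a subset $X$ with $2\le|X|<|U|$ and $\sigma(X)=0$. Let $U/X$ be obtained by replacing $X$ with one element $z$, where $S_z=S(X)$ and $\mu_z=\mu(X)$. Then the patterns $X$ and $U/X$ are tight and have smaller size than $U$. If both are rigid, so is $U$.

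**Proof:** Both patterns are smaller, and $X$ is clearly tight. Since $\sigma(X)=0$, we have $e_z=\sum_{u\in X}e_u$. Thus each value of $\sigma$ on $U/X$ equals its value on the corresponding subset of $U$, and $U/X$ is tight.

Choose a configuration at which both patterns are rigid. A motion of $U$ is then constant on $X$; call this constant $v_z$. We obtain a motion of $U/X$. Indeed, (2.2) is immediate, and (2.3) for $z$ follows from (2.3) for an element $u\in X$ with $\mu_u=\mu(X)$. Hence the motion is constant. □

**Theorem 2.1.** If $c$ is a confluent frame, then every tight pattern is rigid.

**Proof:** We use induction on the size. The case $|U|=1$ is trivial. By Lemma 2.2, we may assume that

$$\sigma(X)\ge1\qquad(2\le|X|<|U|).\tag{2.4}$$

Choose $a\in U$ with $\mu_a=\mu(U)$.

Suppose first that $S_a=\emptyset$. Then $e_a=\mu_a-k$, and (2.1) together with $\sigma(U)=0$ gives $\sigma(U-a)=\mu(U-a)-k$. Hence $\mu_b\ge k$ for some $b\ne a$. Again by (2.1), $\sigma(\{a,b\})=k-\mu_b$, so this value is zero. By (2.4), $U=\{a,b\}$. Now (2.3) gives $v_a-v_b\in V_k=0$, as required.

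Suppose next that $S_a$ contains a point $w$. Define a new pattern by

$$S'_u=S_u-w,\qquad \mu'_u=\mu_u+1\qquad\text{if }w\in S_u,$$

leaving the other elements unchanged. No $e_u$ changes. For each $X$, the number $|S(X)|$ falls by at most one and $\mu(X)$ does not fall. Hence $\sigma'(X)\ge\sigma(X)-1$. Moreover $\mu'(U)=\mu(U)+1$ by the choice of $a$, so $\sigma'(U)=0$. By (2.4), the new pattern is tight. It is smaller, so it is rigid at some configuration $x'$.

Extend $x'$ by $x_w=c(t_n)$, where $t_n\to0$ and $t_n\ne0$. Assume that the original pattern is not rigid. It then has a nonconstant motion $(v^n_u)$ at each of these configurations. Subtracting a constant and scaling, we arrange that $v^n_a=0$ and that the motion has norm one in $V^U$. Passing to a subsequence, we obtain a limit $(v_u)$ of norm one with $v_a=0$. This limit is nonconstant.

Since $\mu_a$ is maximal, (2.3) gives $v^n_u\in V_{\mu_u}$ for every $u$. If $w\in S_u$, then (2.2) also gives

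$$v^n_u(c(t_n))=v^n_a(c(t_n))=0.$$

By Lemma 2.1, therefore, $v_u\in V_{\mu'_u}$ for every $u$. So the limit satisfies (2.3) for the new pattern. It also satisfies (2.2) at $x'$, since those points have not moved. This contradicts rigidity at $x'$. □

As an example, take $k=4$ and the sets $12345$, $34567$, $56781$, $78123$ of [5, Example 0.1], with all $\mu_u=0$. This pattern is tight and satisfies (2.4). Moving first the point $1$ and then the point $4$ into $c(0)$ gives the pairs $(S_u;\mu_u)$

$$(235;2),\quad(3567;1),\quad(5678;1),\quad(2378;1).$$

The second and third elements now form a set with $\sigma=0$, so Lemma 2.2 applies.

For small $k$, an ordinary frame suffices. The next argument is related to the inductive constructions of [10].

**Theorem 2.2.** Suppose that $k\le3$ and that $V$ has a frame. Then every tight pattern with all $\mu_u=0$ is rigid.

**Proof:** We again use induction on the size, and we may assume $|U|\ge2$ and (2.4). For $u\ne u'$ we have

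$$\sigma(\{u,u'\})=k-|S_u\cap S_{u'}|.$$

If $|U|=2$, the two sets share $k$ points, and we place these points at a frame.

Let $|U|\ge3$. Then any two sets share at most $k-1$ points. Also $1\le\sigma(U-u)\le e_u$, so that $|S_u|\ge k+1$ for all $u$.

We claim that some pair of points lies in exactly one set. For $k\le2$, any pair in any $S_u$ will do. Let $k=3$ and suppose that the claim fails. Given a point $w$, choose $S_u\ni w$ and three further points $w_1,w_2,w_3\in S_u$. Each pair $\{w,w_i\}$ lies in another set. These three sets are distinct, because each meets $S_u$ in at most two points. Thus every point lies in at least four sets, and

$$4|S(U)|\le\sum_u(e_u+3)\le4\sum_ue_u=4(|S(U)|-3).$$

This contradiction proves the claim.

Let $\{w,w'\}$ lie only in $S_a$, and identify $w'$ with $w$. Then $e_a$ falls by one and the other $e_u$ are unchanged. The value $\sigma(X)$ is unchanged if $a\in X$, and falls by at most one otherwise. By (2.4), the new pattern is tight, so it is rigid at some configuration.

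Extend this configuration by $x_{w'}=x_w$. Consider a motion of the original pattern. Every $u$ whose set contains $w$ or $w'$ satisfies $v_u(x_w)=v_a(x_w)$. The motion is therefore a motion of the new pattern, and is constant. □

We can now prove the main theorem.

**Theorem 2.3.** Let $V$ be a linear system of type $(p,kp)$.

(i) If $V$ is exact, it has a frame.

(ii) If $V$ has a confluent frame, it is exact.

(iii) If $V$ has a frame and $k\le3$, it is exact.

**Proof:** (i) Take $U=\{u\}$ and $|\Gamma(u)|=k$. Then $\rho_{p,d}(U)=0$, while (1.4) gives $r_x(U)=\dim V[\Gamma(u)]$.

(ii), (iii) In both cases, every tight pattern with all $\mu_u=0$ is rigid. Applying this to two copies of one $k$-set shows that $V$ has a frame.

Let $B$ be admissible and $x$ generic. Then $V[S]=0$ whenever $|S|\ge k$. Since constant families are motions, (1.4) gives $r_V(X)\le p|\Gamma(X)|-d$ for nonempty $X$. As $r_V$ is subadditive, we obtain $r_V\le\rho_{p,d}$.

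For the reverse inequality it suffices, by passing to subgraphs, to treat $X=U$. We may assume $|W|>k$. Consider the matroid $M(1,k)$ on all $(k+1)$-subsets of $W$. Its rank is $|W|-k$, because the sets containing a fixed $k$-set are independent. Let $\mathcal S$ consist of the $(k+1)$-sets contained in some $\Gamma(u)$. Choose a maximal independent subset $I$ of $\mathcal S$, and extend it to a base $J$ of the whole matroid.

By (1.2), $J$ is a tight pattern with zero multiplicities, so it is rigid. By (1.4),

$$\dim\sum_{S\in J}L[S]=p|W|-d=p|J|.$$

Each summand has dimension $p$, so the sum is direct. Since $L[S]\subseteq L[\Gamma(u)]$ for $S\subseteq\Gamma(u)$, it follows that

$$r_V(U)\ge p|I|=p\,\rho_{1,k}(\mathcal S).$$

It remains to show that $\rho_{1,k}(\mathcal S)\ge\rho_{1,k}(U)$. Among the partitions of $\mathcal S$ attaining (1.1), take one with the fewest parts. The point sets of two parts share fewer than $k$ points, since otherwise merging the parts would not increase the sum. Hence two members of $\mathcal S$ that share $k$ points lie in the same part.

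Consequently, if $|\Gamma(u)|>k$, all $(k+1)$-subsets of $\Gamma(u)$ lie in one part. Group the elements $u$ according to this part, and leave each $u$ of degree $k$ as a singleton of cost zero. This is a partition of $U$ of cost at most $\rho_{1,k}(\mathcal S)$. □

With one equation for each $u$, exactness takes the familiar form of Laman's theorem.

**Corollary 2.1.** Let $V$ be exact, $B$ admissible and $x$ generic. Choose generic vectors $\ell_u\in L[\Gamma(u)]$. Then $(\ell_u)_{u\in I}$ is linearly independent iff $I$ satisfies (1.2).

**Proof:** By Rado's theorem [14], an independent choice exists iff $r_V(X)\ge|X|$ for all $X\subseteq I$, and a generic choice is then independent. By exactness and (1.1), this condition is equivalent to (1.2). □

The next example shows that general position of points and jets does not suffice when $d>p$ and $p$ does not divide $d$.

**Proposition 2.1.** Let $d=kp+s$, where $k\ge1$ and $0<s<p$. There is a linear system of type $(p,d)$ on $M=\mathbb F$ that is not exact, although, for every $j$, evaluation at any $j$ distinct points and evaluation of $(j-1)$-jets both have rank $\min(jp,d)$.

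**Proof:** Let $V$ consist of the $p$-tuples of polynomials whose first $p-s$ entries have degree less than $k$ and whose other entries have degree at most $k$. The rank assertions follow from interpolation.

Let $|W|=k+2$, and let $U$ consist of all $(k+1)$-subsets of $W$. The last $s$ coordinates contribute nothing to $r_V(U)$, and each other coordinate contributes at most two. In (1.1), a singleton costs $p-s$ and any larger part costs $2p-s$. Hence

$$r_V(U)\le2(p-s)<\min\{(k+2)(p-s),\,2p-s\}=\rho_{p,d}(U).\qquad\square$$

This is an instance of the failure of lower truncation to commute with sums, which is discussed at the end of [9].

## 3. Transformation Groups

In this section we find confluent frames for large classes of geometries, and deduce that a primitive algebraic geometry needs only a frame.

### 3.1. Linear stabilizers

**Theorem 3.1.** Consider a transitive geometry with $d=kp$. Suppose that there are local coordinates centred at a point $o$ in which every $v\in V$ vanishing at $o$ is linear. Then the geometry is exact iff it has a frame.

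**Proof:** Suppose that a frame exists. By transitivity, its first point can be taken to be $o$. By analyticity, its other points $a_1,\dots,a_{k-1}$ can be taken in the coordinate chart. Put $c(t)=\sum_{i=1}^{k-1}a_it^i$.

If $v(c(t))=O(t^k)$, then $v(o)=0$, so $v$ is linear and $v(c(t))=\sum_i v(a_i)t^i$. Hence $v$ vanishes on the frame, and $v=0$. Thus $c$ is a confluent frame. Both directions now follow from Theorem 2.3. □

The hypothesis on coordinates holds for every transitive group of affine transformations. It holds more generally for transitive groups preserving an analytic affine connection, as one sees in normal coordinates.

### 3.2. Grassmannians

The group $\mathrm{PGL}_n$ acts on the Grassmannian $\mathrm{Gr}(r,n)$, with $p=r(n-r)$ and $d=n^2-1$. We use the castling transformation of Sato and Kimura [16] over a truncated polynomial ring. Related reflection functors appear in [6].

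**Theorem 3.2.** Let $0<r<n$, and suppose that $n^2-1=kr(n-r)$ for an integer $k$. Then the real and complex geometries $(\mathrm{PGL}_n,\mathrm{Gr}(r,n))$ have confluent frames, and so are exact.

**Proof:** The equation implies $k\ge3$. Put $R=\mathbb C[t]/(t^k)$, and let $J(r,n)$ be the variety of free direct summands of rank $r$ in $R^n$. In a standard chart such a summand is the row module of $(I_r\mid X(t))$. Thus $J(r,n)$ is the space of $(k-1)$-jets of curves in the complex Grassmannian.

Keep $k$ fixed and let $(r,n)$ vary. Call $(r,n)$ *good* if $\mathrm{GL}_r(R)\times\mathrm{GL}_n(\mathbb C)$ has a dense orbit on the $r\times n$ matrices over $R$. There are two equivalences.

(a) Let $r\le n$. The matrices of rank $r$ modulo $t$, taken up to $\mathrm{GL}_r(R)$, form $J(r,n)$. Hence $(r,n)$ is good iff $\mathrm{GL}_n(\mathbb C)$ has a dense orbit on $J(r,n)$. Taking annihilators identifies $J(r,n)$ with $J(n-r,n)$, and replaces each group element by its inverse transpose. So $(r,n)$ is good iff $(n-r,n)$ is good.

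(b) Let $n\le kr$. The matrices with $\mathbb C$-independent columns, taken up to $\mathrm{GL}_n(\mathbb C)$, form the variety of $n$-dimensional complex subspaces of $R^r$. The coefficient of $t^{k-1}$ in $a^{\mathsf T}b$ is a nondegenerate $\mathbb C$-bilinear form on $R^r$. Taking orthogonal complements replaces each element of $\mathrm{GL}_r(R)$ by its inverse transpose. So $(r,n)$ is good iff $(r,kr-n)$ is good.

Both operations preserve $q(r,n)=n^2-krn+kr^2$. We show by induction on $r+n$ that every pair with $r\ge0$, $n\ge1$ and $q(r,n)=1$ is good. This is trivial for $r=0$. For $r\ge1$, the equations

$$n^2-1=kr(n-r),\qquad kr^2-1=n(kr-n)$$

give $r\le n<kr$, so both operations are available. Since

$$2=2q(r,n)=kr(2r-n)+n(2n-kr),$$

either $n-r<r$ or $kr-n<n$. One operation therefore reduces $r+n$, which completes the induction.

For the given pair, $\mathrm{PGL}_n(\mathbb C)$ thus has an open orbit on $J(r,n)$, and this gives a confluent frame. In a standard chart, the condition $V_k=0$ is the non-vanishing of a polynomial in the coefficients of $X(t)$. It therefore holds at a real point as well. □

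The theorem covers all projective spaces. It also covers $\mathrm{Gr}(r,2r+1)$ with $k=4$, for instance lines in $\mathbb P^4$, and $\mathrm{Gr}(3,11)$ with $k=5$.

### 3.3. Primitive actions

Let $G$ be a connected complex linear algebraic group acting on $M=G/H$ with finite kernel. The action is *primitive* if no closed subgroup $K\supseteq H$ satisfies $\dim H<\dim K<\dim G$. We use three known facts.

- If $G$ is reductive, every non-reductive closed subgroup lies in a proper parabolic subgroup (Borel–Tits; see [8, §30.3]).
- If $G$ and its proper closed subgroup $H$ are both reductive, then $G$ has no open orbit on $(G/H)^2$ [13, Lemma 6].
- If $G$ is simple, $H$ is maximal parabolic and $G$ has an open orbit on $(G/H)^4$, then $G$ has type $A$, or $G$ has type $E_6$ and $\dim G/H=16$ [13, Theorem 3].

**Theorem 3.3.** Suppose that such an action is primitive and that $\dim G=k\dim M$ for a positive integer $k$. Then it is exact iff $G$ has an open orbit on $M^k$.

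**Proof:** An open orbit on $M^k$ exists iff a frame exists. By Theorem 2.3, it remains to prove sufficiency for $k\ge4$.

Suppose that $G$ is not reductive. The centre $T$ of its unipotent radical is a nontrivial normal vector group. Since the kernel of the action is finite, $T\not\subseteq H$, and primitivity gives $TH=G$. The group $T\cap H$ is normalized by $T$ and by $H$, so it lies in the kernel. It is therefore finite, and hence trivial. Thus $M$ is identified with $T$, on which $H$ acts linearly by conjugation. Theorem 3.1 applies.

Suppose that $G$ is reductive. By the second fact, $H$ is not reductive. By the first fact and primitivity, $H$ is a maximal parabolic subgroup. It contains the centre of $G$ and all simple factors but one, so $G$ is simple. Since $16$ does not divide $\dim E_6=78$, the third fact shows that $G$ has type $A$. Hence $M$ is a Grassmannian, and Theorem 3.2 applies. □

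For these actions, then, the count is correct for every system as soon as it is correct for a single set of $k$ points.

## 4. Projective Configurations

We now take $M=\mathbb P^m$ and $G=\mathrm{PGL}_{m+1}$, so that $p=m$, $d=m(m+2)$ and $k=m+2$.

### 4.1. Rank and rigidity

**Theorem 4.1.** For every $m\ge1$, real and complex projective $m$-space are exact. That is, if every $\Gamma(u)$ has at least $m+2$ points, the projective invariants of these sets have generic rank

$$m\cdot\min\sum_i\bigl(|\Gamma(X_i)|-m-2\bigr),\tag{4.1}$$

where the minimum is over partitions of $U$. Generic points of the rational normal curve attain the same rank.

**Proof:** We check directly that $c(t)=(1:t:\dots:t^m)$ is a confluent frame. Let $C$ be a matrix of order $m+1$, and put $f_i(t)=\sum_{j=0}^mC_{ij}t^j$. In affine coordinates, the vector field of $C$ has along $c$ the components

$$f_i(t)-t^if_0(t)\qquad(1\le i\le m).$$

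Suppose that all of them are $O(t^{m+2})$. Their coefficients of $t^{m+1}$ show that $f_0$ is constant. Then $f_i=t^if_0$ for all $i$, so $C$ is scalar and its vector field is zero.

Theorem 2.3 now applies both to $V$ and to its pullback along $c$. □

Call $B$ *rigid in $\mathbb P^m$* if the generic rank is $m(|W|-m-2)$. This means that the projective classes of the sets $\Gamma(u)$ locally determine a generic configuration, up to a projective transformation. By Theorem 4.1 and §1.1, rigidity can be decided in $O(\Delta|A||U|)$ time.

For $|S|\ge m+2$, let $\mathcal X(S)$ be the variety of $S$-labelled configurations in linearly general position in $\mathbb P^m$, modulo $G$. Let $I_1,\dots,I_h$ be $(m+3)$-subsets of $W$, where $h=|W|-m-2\ge1$. The *projective configuration count* of [5] is the degree of the forgetful map

$$\mathcal X(W)\longrightarrow\prod_{j=1}^h\mathcal X(I_j),\tag{4.2}$$

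whose source and target both have dimension $mh$. The following is Conjecture 1.8 of [5], where $r=m+1$.

**Theorem 4.2.** Over an algebraically closed field of characteristic zero, the degree of (4.2) is nonzero iff

$$\Bigl|\bigcup_{j\in X}I_j\Bigr|\ge|X|+m+2\qquad(\emptyset\ne X\subseteq\{1,\dots,h\}).\tag{4.3}$$

**Proof:** The map is defined over $\mathbb Q$, so we may work over $\mathbb C$. Its degree is nonzero iff its differential has generic rank $mh$. The cotangent space of $\mathcal X(I_j)$ pulls back to $L[I_j]$, so this rank is (4.1). It equals $mh$ iff $\{1,\dots,h\}$ is independent in $M(1,m+2)$, which is condition (4.3). □

### 4.2. Uniqueness

A rigid system may have several solutions. Theorem 4.1 yields a combinatorial condition that excludes this. The argument follows Tanigawa's vertex-deletion argument for Euclidean frameworks [18].

**Theorem 4.3.** Suppose that $|\Gamma(u)|\ge m+3$ for all $u$, and that $B-w$ is rigid in $\mathbb P^m$ for every $w\in W$. Let the affine coordinates of $x$ be algebraically independent over $\mathbb Q$. If a configuration $y$ is projectively equivalent to $x$ on every $\Gamma(u)$, then $y$ is projectively equivalent to $x$.

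**Proof:** We may work over $\mathbb C$, since a transformation between two real frames is real. Write $y_z=g_ux_z$ for $z\in\Gamma(u)$, and normalize so that $g_a=1$ for one $a\in U$. Fix $w\in W$, and let $x'$ and $y'$ be the restrictions to $W-w$.

Consider the configurations on $W-w$ in which every set $\Gamma(u)-w$ is in linearly general position. They form an irreducible variety on which $G$ acts freely, and this variety maps to $\prod_u\mathcal X(\Gamma(u)-w)$. Since $B-w$ is rigid and $x'$ is generic over $\mathbb Q$, the fibre through $x'$ has dimension $d$. It is therefore a finite union of orbits.

Each of these orbits contains exactly one configuration that agrees with $x'$ on $\Gamma(a)-w$. These configurations form a finite set defined over $\mathbb Q(x')$, and $y'$ belongs to it. Hence $y'$ is algebraic over $\mathbb Q(x')$. So is every $g_u$, because $\Gamma(u)-w$ contains a frame.

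The point $x_w$ is generic over the algebraic closure of $\mathbb Q(x')$, so no nontrivial transformation over that field fixes it. If $w\in\Gamma(u)\cap\Gamma(u')$, then $g_ux_w=g_{u'}x_w$, and hence $g_u=g_{u'}$.

This holds for every $w$. By (4.1), a rigid bipartite graph is connected, so $B$ is connected and all $g_u$ are equal. □

As an example, let the sets $\Gamma(u)$ be the closed neighbourhoods of a graph. Gortler, Gotsman, Liu and Thurston [7] proved that, for an $(m+2)$-connected graph, this system is generically affinely rigid in $\mathbb R^{m+1}$. Affine $(m+1)$-space and projective $m$-space are both exact with $k=m+2$, so they have the same rigid systems. The closed neighbourhoods of an $(m+2)$-connected graph are therefore rigid in $\mathbb P^m$. By Theorem 4.3, those of an $(m+3)$-connected graph determine a generic configuration uniquely.

## Concluding Remarks

We have shown that $P(p,kp)$ gives the true generic rank of invariant equations whenever a confluent frame exists. For these geometries, the network-flow algorithms of [9] answer questions about the equations themselves. All exact geometries with the same integer $k$ share one combinatorial theory, whatever their dimension.

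The results concern generic points, and either all invariants of a subset or generic choices among them. They do not cover prescribed incidences, or equations given by particular invariants.

Two questions remain open. First, we do not know whether a frame implies exactness for every geometry with $k\ge4$. Secondly, we have no criterion when $p$ does not divide $d$. That range contains the Euclidean plane, where the count is correct, and the volume-preserving affine groups, where it fails [3]. Proposition 2.1 shows that a criterion for arbitrary linear systems in this range must use more than the ranks of evaluations at points and jets.
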